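# VEC-SBM with Many Random Centroids: A Sharp Threshold between Efficient Recovery and Low-Degree Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge covariates are expected to be most useful when a network has many communities. We study how much they help an efficient algorithm in the Vectorial Edges Covariates Stochastic Block Model (VEC-SBM). The model has $n$ nodes, $K$ equally likely communities, covariates of fixed dimension, and block parameters drawn independently from a fixed bounded law. For $(\log n)^{\omega(1)}\le K\le n^{1/3-\Omega(1)}$, we identify the critical average degree
$$D^*=\frac{K\log\log K}{\rho^2\log K}.$$
When all pairs of distinct communities have the same edge density, $\rho$ is the maximal correlation between a centroid and one covariate. Above $(1+\varepsilon)D^*$, a polynomial-time algorithm that knows the law of the parameters, but not their values, recovers every community exactly. Below $(1-\varepsilon)D^*$, estimators of degree up to $n/(K^3\log K)$ are asymptotically no better than a constant guess, even when the parameters are known. The threshold is below the Kesten–Stigum scale by an unbounded factor. For centroids with i.i.d. coordinates, it does not depend on the dimension.

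## 1 Introduction

The Stochastic Block Model (SBM) is the usual benchmark for clustering networks. Braun and Sugiyama (2024) introduced the VEC-SBM, in which each edge also carries a Gaussian vector whose mean depends on the communities of its endpoints. They showed that the contribution of these covariates to the signal-to-noise ratio (SNR) is multiplied by the average degree $D$.

Their guarantee requires an initial partition with error $O(1/K^2)$. One of their experiments suggests that much more could be true. With randomly drawn centroids, their method remains accurate as $K$ increases, even from a poor initialization. In that setting the SNR is of order $D$ for every $K$.

This raises the question of how much of this signal an efficient algorithm can use when it starts from nothing. Existing sharp results on many communities do not answer it, since they assume that all communities have the same expected degree. Random parameters violate the analogous assumption only by a relative amount of order $K^{-1/2}$. We show that this small imbalance determines the threshold.

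**Our contributions.** We consider i.i.d. block parameters with a fixed law (Assumptions 1 and 2).

- We give a polynomial-time algorithm that needs no initial partition and achieves exact recovery when $D\ge(1+\varepsilon)D^*$, for $(\log n)^{\omega(1)}\le K\le\sqrt n$.
- We prove a matching lower bound when $D\le(1-\varepsilon)D^*$ and $K\to\infty$. It holds for all estimators of degree at most $n/(K^3\log K)$.
- We deduce that, for fixed $d$, using $d$ i.i.d. covariate coordinates multiplies the SNR by $d$ but leaves $D^*$ unchanged. We also obtain efficient exact recovery with a vanishing Kesten–Stigum (KS) ratio in the ordinary SBM with a random connectivity matrix.

**Related Work.**

- *Labeled and weighted block models.* These models were studied by Heimlicher et al. (2012). Yun and Proutière (2016) and Xu et al. (2020) obtained optimal error rates for a fixed number of communities.
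- *The KS threshold.* Decelle et al. (2011) predicted that it is the limit of efficient recovery. Sohn and Wein (2025) proved low-degree hardness below it for block models with equal expected degrees. For the symmetric SBM, Chin et al. (2025) extended this to $K\ll\sqrt n$ and crossed the threshold for $K\gg\sqrt n$; see also Carpentier et al. (2025). These are the closest results to ours. It is well known that unequal degrees give some correlation with the labels below KS. Here we obtain exact recovery and locate its onset.
- *Low-degree estimation.* The framework is due to Schramm and Wein (2022), and we use the notion of coordinate degree studied by Kunisky (2024). Our lower bound follows the dual-certificate principle of Sohn and Wein (2025). The new ingredients are a construction of the certificate by exploration, and a nonlinear kernel inequality that controls it for a typical table of parameters. A related line of work compares polynomials with approximate message passing (Montanari and Wein, 2025; Li, 2026; Fu et al., 2026).
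- *Screening and leave-one-out arguments.* Selecting nodes by degree is classical for planted cliques (Kučera, 1995; Dekel et al., 2014). We also use a leave-one-out argument in the spirit of Abbe et al. (2020).

**Notations.** Throughout,
$$\ell=\log K,\qquad \gamma=(\log\ell)/\ell .$$
We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on $n$ or $K$. "W.h.p." means with probability $1-o(1)$. The norm $\|\cdot\|$ is the Hilbert or operator norm, $\preceq$ is the positive semidefinite (PSD) order, and $\exp_\circ$ is the entrywise exponential. By the Schur product theorem, $0\preceq Q\preceq Q'$ implies $\exp_\circ Q\preceq\exp_\circ Q'$.

## 2 Model and algorithm description

### 2.1 The VEC-SBM with random parameters

Let $\nu$ be a probability measure on $\mathbb R^d$. Let $w$ be a random positive function with $\mathbb E\,w(y)=1$ for all $y$. The data are generated as follows.

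- The *table* consists of independent copies $w_{ab}=w_{ba}$ of $w$, for $1\le a<b\le K$. The diagonal functions $w_{aa}$ are deterministic and arbitrary.
- The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$.
- Given the table and the labels, the pairs $i<j$ are independent. An edge is present and carries a covariate in $dy$ with probability
$$\mathbb P(A_{ij}=1,\ G_{ij}\in dy)=p\,w_{z_iz_j}(y)\,\nu(dy).$$
Otherwise $A_{ij}=0$ and no covariate is seen.

We put $D=np$ and $g_{ab}=w_{ab}-1$.

**Assumption 1 (Comparable edge laws).** The measure $\nu$ and the law of $w$ do not depend on $n$. There is a fixed function $\Lambda\ge1$ with $\int\Lambda^3d\nu<\infty$ such that $1/\Lambda\le w_{ab}\le\Lambda$ for all $a,b$.

**Assumption 2 (Informative edges).**
$$\rho^2:=\sup\Big\{\operatorname{Var}\Big(\int\varphi\, w\,d\nu\Big):\int\varphi^2d\nu=1\Big\}>0 .$$

We define $D^*=\gamma K/\rho^2$.

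To obtain the VEC-SBM, take edge probabilities $p\tau_{ab}$ and covariates $\mathcal N(\mu_{ab},I_d)$. Let the off-diagonal pairs $(\tau_{ab},\mu_{ab})$ be i.i.d. with $\mathbb E\tau_{ab}=1$, and let $\nu=\mathbb E[\tau_{ab}\,\mathcal N(\mu_{ab},I_d)]$. If all $\mu_{ab}$, $\tau_{ab}$ and $1/\tau_{ab}$ are bounded, Assumption 1 holds with $\Lambda(y)=Ce^{C\|y\|}$. Independent random diagonal parameters are covered by conditioning. In particular, the assumptions allow the uniform centroids and denser diagonal blocks of Scenario 3 in Braun and Sugiyama (2024).

An estimator has *degree at most $L$* if it is a finite sum of square-integrable functions, each depending on the observations at no more than $L$ pairs of nodes. This includes polynomials of degree $L$ in arbitrary bounded transformations of the edge data.

### 2.2 Algorithm description

Suppose $D\ge(1+\varepsilon)D^*$. Choose a bounded $\varphi$ with $\int\varphi^2d\nu=1$ and constants $\eta\in(0,1/10)$, $c\in(0,1]$ such that
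$$(1-3\eta)(1+\varepsilon)\sigma^2\ge(1+c)\rho^2,\qquad \sigma^2:=\operatorname{Var}\Big(\int\varphi w\,d\nu\Big).$$
Take disjoint sets $V_1,V_2,V_3$ of $n'=\lfloor\eta n\rfloor$ nodes, and let $V_0$ be the remaining nodes. By deleting edges independently, reduce $p$ until
$$p|V_0|\sigma^2=(1+c)\gamma K. \tag{1}$$
With this value of $p$, set $X_{ij}=A_{ij}\varphi(G_{ij})-p\int\varphi\,d\nu$ and
$$\theta=\sqrt{2(1+c)\log\ell},\qquad \delta=\Big(\frac{\log\log n}{\ell}\Big)^{1/4},\qquad k=\lceil K^{1-\delta^2/2}\rceil .$$

**Algorithm 1 (Screened spectral clustering).**

1. *Screening.* Let $F$ be the set of $i\in V_1$ with $\sum_{j\in V_0}X_{ij}\ge2\theta\sqrt{p|V_0|}$.
2. *Projection.* Let $P$ project onto the top $k$ right singular vectors of $X_{F,V_2}$. Let $J=\{j\in V_2:P_{jj}\le K^{1-\delta^2/4}/n\}$. For $i\in V_3$, put $f_i=p^{-1}\sum_{j\in J}X_{ij}Pe_j$.
3. *Seeds.* Link $i,i'\in V_3$ if $\|f_i-f_{i'}\|\le2\sqrt n\,K^{-\delta^2/9}$. Keep a connected component $T$ if $|T|\le1.5\,n'/K$ and
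$$\sum_{i\in T,\,j\in V_2}X_{ij}\ge(1-1.2\delta)\,p|T|n'\sigma\sqrt{2\ell/K}.$$
In each kept $T$, choose disjoint subsets $T',T''$ of size $\lfloor n'/(3K)\rfloor$.
4. *Comparison.* Declare $i,i'\in V_0$ to be in the same community if and only if
$$\sum_{T\text{ kept}}\Big(\sum_{j\in T'}(X_{ij}-X_{i'j})\Big)\Big(\sum_{j\in T''}(X_{ij}-X_{i'j})\Big)\le K^{1.7\delta}.$$

We perform three runs with disjoint sets $V_1\cup V_2\cup V_3$. Every pair of nodes then lies in $V_0$ for some run.

**Computational complexity.** Each run uses one singular value decomposition and $O(n^3)$ further operations. The algorithm uses $K$, $p$ and the law of $w$, but not the table.

## 3 Analysis method and main results

Assumptions 1 and 2 are in force, and $\varepsilon\in(0,1)$ is fixed. Complete proofs are in the supplementary material.

### 3.1 Origin of the threshold

This paragraph is informal. The standardized weighted degree of a node is approximately Gaussian, with a mean that depends on its community. For a typical community this mean is $O(\sqrt{D/K})$, which vanishes. For the most extreme communities it is $\theta\approx\sqrt{2\rho^2D\ell/K}$. Screening at level $2\theta$ keeps a fraction $e^{-\theta^2/2}$ of such a community and a fraction $e^{-2\theta^2}$ of all nodes. The spectral signal-to-noise ratio of the screened rows is about
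$$\frac DK\cdot\frac{e^{-\theta^2/2}}{\sqrt{e^{-2\theta^2}}}=\frac DK\,\exp\Big(\frac{\rho^2D\ell}{K}\Big).$$
This tends to zero below $D^*$ and diverges above it. Once the extreme communities are found, they identify all the others.

### 3.2 Recovery guarantee

**Theorem 1.** *Assume $K\le\sqrt n$, $\log K/\log\log n\to\infty$ and $D\ge(1+\varepsilon)D^*$. Then w.h.p. Algorithm 1 recovers the partition exactly.*

**Remark 1.** Without covariates, $w_{ab}=\tau_{ab}$, and the model is an SBM with a random connectivity matrix and $\rho^2=\operatorname{Var}\tau_{ab}$. By Lemma 3 below, the matrix $(D\tau_{ab}/K)$ has top eigenvalue $\lambda_1\sim D$, and its other eigenvalues are $O(D/\sqrt K)$. At $D=(1+\varepsilon)D^*$, the KS ratio $\lambda_2^2/\lambda_1$ is therefore $O(\gamma)=o(1)$.

*Sketch of the proof.* After screening, the indicators of most extreme communities are approximate singular vectors. Step 3 recovers these communities within $V_3$. Each gives a weak test of whether two nodes share a label, and Step 4 adds up these tests. See Section B.

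### 3.3 Low-degree lower-bound

Let $\chi=\mathbf 1\{z_1=z_2\}$. The constant estimator $1/K$ has mean squared error $1/K-1/K^2$.

**Theorem 2.** *Assume $K\to\infty$, $D\le(1-\varepsilon)D^*$ and $1\le L\le n/(K^3\log K)$. Fix $\zeta>0$. W.h.p. over the table, every estimator $f$ of degree at most $L$ satisfies*
$$\mathbb E\big[(f-\chi)^2\mid\text{table}\big]\ge\frac1K-\frac{1+\zeta}{K^2}.$$
*The estimator may depend on the table.*

**Remark 2.** Theorem 2 is unconditional, but it concerns a restricted class of estimators. It is evidence of hardness for general polynomial-time algorithms and does not prove such hardness.

The proof uses a criterion on the table. For a PSD matrix $R$, let $\langle u,u'\rangle_R=K^{-2}u^\top Ru'$. For $\mathcal G\subset[K]$, define
$$s(y)=\min_a\frac1K\sum_{b\in\mathcal G}w_{ab}(y),\qquad \Gamma_{ab}=D\int\langle g_{a:}(y),g_{b:}(y)\rangle_R\,\frac{\nu(dy)}{s(y)},$$
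where $g_{a:}$ is row $a$ of $(g_{ab})$. For $r\in[K]$, let $\Gamma^r_{ab}=\Gamma_{ab}-\Gamma_{ar}-\Gamma_{rb}+\Gamma_{rr}$. Both $\Gamma$ and $\Gamma^r$ are PSD.

**Condition 1 (with parameter $\kappa>1$).** We have $|\mathcal G|\ge K/2$, $R\succeq\gamma I$, $\operatorname{tr}R\le2K$, and
$$\exp_\circ(\kappa^4\Gamma^r)\preceq\kappa R\qquad\text{for all }r\in\mathcal G.$$

**Lemma 1.** *In the regime of Theorem 2, fix $\kappa>1$ and a table satisfying Condition 1. For large $K$, every $f$ of degree at most $L$ satisfies*
$$(\mathbb E\chi f)^2\le\kappa^4\Big(\frac K{|\mathcal G|}\Big)^2\frac{(\operatorname{tr}R)^2}{K^4}\,\mathbb Ef^2 .$$

**Lemma 2.** *In the regime of Theorem 2, fix $\kappa>1$ close enough to 1. W.h.p., Condition 1 holds for some $R$ and $\mathcal G$ with $\operatorname{tr}R\sim K$ and $|\mathcal G|\sim K$.*

*Proof of Theorem 2.* Take $\kappa^4<1+\zeta$. The lemmas give $(\mathbb E\chi f)^2\le(1+\zeta)K^{-2}\mathbb Ef^2$. Hence $\mathbb Ef^2-2\mathbb E\chi f\ge-(1+\zeta)/K^2$. Adding $\mathbb E\chi^2=1/K$ gives the claim. ∎

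### 3.4 The added value of covariates

**Corollary 1.** *Consider the VEC-SBM with identity covariance, fixed dimension $d$, edge probability $p$ between communities, and edge probability of order $p$ within them. Let all centroid coordinates be i.i.d. copies of a bounded, non-constant variable $\mu$. Then Theorems 1 and 2 hold with $\rho$ equal to the maximal correlation between $\mu$ and $\mu+\mathcal N(0,1)$. In particular, $D^*$ does not depend on $d$.*

*Proof.* Here $\int\varphi w_{ab}\,d\nu$ is the conditional mean of $\varphi(G)$ given the centroid. So $\rho$ is by definition the maximal correlation between centroid and covariate. The maximal correlation of a vector of independent pairs is the largest one among the pairs (Witsenhausen, 1975). ∎

In this model the covariate part of the SNR of Braun and Sugiyama is asymptotic to $2dD\operatorname{Var}\mu$. The SNR accumulates over coordinates, while $D^*$ depends only on the best scalar function of a covariate.

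A standard union bound, given in Section D, confirms that the obstruction is not statistical.

**Proposition 1.** *If $K\to\infty$, $K\le\sqrt n$ and $D\ge C\log n$ with $C$ large enough, maximum likelihood with the table known recovers all labels w.h.p.*

## 4 Conclusion and perspectives

For random block parameters and $(\log n)^{\omega(1)}\le K\le n^{1/3-\Omega(1)}$, efficient exact recovery and low-degree hardness meet at $D^*$. The result is asymptotic, and the gain $\log K/\log\log K$ over the KS scale grows slowly.

Several questions remain open. We expect the lower bound to extend to $K\ll\sqrt n$. We have not treated growing dimension, unbounded centroids or unknown $K$. It would also be interesting to know whether iterative refinement alone can reach $D^*$.

# Supplementary Material

Section A collects tools. Section B proves Theorem 1, Section C proves Lemmas 1 and 2, and Section D proves Proposition 1. Auxiliary notation is local to each proof.

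## A Tools

Besides the scalar Hoeffding, Bernstein, Chernoff and Berry–Esseen inequalities, we use four facts.

**Fact 1** (Pinelis, 1994). Let $\xi_i$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le b_i$. For $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:
$$\Big\|\sum\xi_i\Big\|^2\le2x\sum b_i^2,\qquad \Big\|\sum\xi_i\Big\|\lesssim\sqrt{x\sum\mathbb E\|\xi_i\|^2}+x\max_i b_i .$$

**Fact 2** (Bousquet, 2002). Suppose in addition that the $N$ vectors are i.i.d., bounded by $b$, with covariance operator of norm at most $v$. With probability at least $1-e^{-x}$,
$$\Big\|\sum\xi_i\Big\|\le b\sqrt N+\sqrt{2x(Nv+2b^2\sqrt N)}+bx/3 .$$

**Fact 3** (Cramér's moderate deviations). The standardized sum of $N$ i.i.d. bounded, non-constant variables exceeds $t$ with probability $(1+o(1))\mathbb P(\mathcal N(0,1)>t)$, uniformly for $0\le t\lesssim\sqrt{\log N}$.

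**Fact 4** (consequence of Latała et al., 2018, Theorem 4.9). Let $E$ have at most $n$ rows and columns, and independent centered entries bounded by $b$. Suppose the variances sum to at most $\sigma_1^2$ in each row and $\sigma_2^2$ in each column. For every integer $q\ge1$,
$$(\mathbb E\|E\|^{2q})^{1/2q}\le n^{1/q}(\sigma_1+\sigma_2+Cb\sqrt q).$$

**Lemma 3.** *Let $(\xi_{ab})$ be a symmetric $K\times K$ array of uniformly bounded vectors in a separable Hilbert space, independent and centered for $a<b$. W.h.p., the operator $u\mapsto(\sum_b\xi_{ab}u_b)_a$ has norm $O(\sqrt K)$, and simultaneously for all $S\subset[K]$ its $S\times S$ block has norm $O(\sqrt{|S|\ell})$.*

*Proof.* The diagonal has bounded norm. Let $T$ be the strictly upper or strictly lower part of the $S\times S$ block. For a unit vector $u$, the variables $\|(Tu)_a\|$ are independent and $O(1)$-sub-Gaussian by Fact 1. Hence $\mathbb P(\|Tu\|^2>C(|S|+x))\le e^{-x}$. Take a union bound over a $1/2$-net of size $5^{|S|}$. For the second claim, also take a union bound over the at most $K^{|S|}$ sets of each size. ∎

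## B Proof of Theorem 1

By (1), we now have $D\asymp\gamma K$. Note that $\delta\to0$ and that $K^{\delta^2}$ exceeds every fixed power of $\log n$. Define
$$M_{ab}=\int\varphi g_{ab}\,d\nu,\qquad v_{ab}=\int\varphi^2w_{ab}\,d\nu,\qquad x_a=\frac{\sum_bM_{ab}}{\sigma\sqrt{2K\ell}} .$$
The entries of $M$ and $v$ are bounded. Off the diagonal, $M_{ab}$ is centered with variance $\sigma^2$, and $v_{ab}$ has mean 1. Given the table and labels, $X_{ij}$ is bounded, with mean $pM_{z_iz_j}$ and variance $pv_{z_iz_j}+O(p^2)$.

### B.1 The table and the labels

**Lemma 4.** *There is $c_0>0$ such that the following hold w.h.p.*

1. *$\|M\|\lesssim\sqrt K$. The entries of $M^2/K-\sigma^2I$ and the numbers $K^{-1}\sum_bv_{ab}-1$ are uniformly $O(\sqrt{\ell/K})$.*
2. *$\max_a|x_a|\le1+\delta$. At most $k$ labels have $x_a>\delta$, and at most $K^{3\delta}$ have $x_a\ge1-1.4\delta$.*
3. *There is a set $H\subset\{a:x_a\ge1-1.1\delta\}$ with $|H|\ge K^{1.9\delta}$ such that, for all $b\ne b'$, at least $c_0|H|$ labels $a\in H$ satisfy $|M_{ab}-M_{ab'}|\ge c_0$.*

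*Proof.* Item 1 follows from Lemma 3 and Hoeffding's inequality. Fact 3 gives $\mathbb P(\pm x_a\ge t)\le K^{-t^2}$ for $0\le t\le2$ and large $K$. Markov's inequality then gives item 2.

For item 3, let $I$ be the first $\lfloor K/\ell^3\rfloor$ labels, and set
$$H=\Big\{a\in I:\sum_{b\notin I}M_{ab}\ge(1-\delta)\sigma\sqrt{2K\ell}\Big\}.$$
By Hoeffding's inequality, the omitted terms change each $x_a$ by $O(\ell^{-3/2})=o(\delta)$ w.h.p. The events $\{a\in H\}$ are independent, and Fact 3 gives $\mathbb E|H|=K^{2\delta-\delta^2}\ell^{-O(1)}$.

Fix $b\ne b'$. The events $\{a\in H,\ |M_{ab}-M_{ab'}|\ge c_0\}$ are independent over $a\in I\setminus\{b,b'\}$. By Fact 3, conditioning on two bounded entries changes $\mathbb P(a\in H)$ by a factor $1+o(1)$. So for small $c_0$, each event has probability at least $3c_0\mathbb P(a\in H)$. Chernoff's bound and a union bound over $b,b'$ finish the proof. ∎

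W.h.p., each $V_t$ contains $(1+o(1))|V_t|/K$ nodes of each community. Also, the averages of $M_{az_j}$, $v_{az_j}$ and $M_{az_j}M_{bz_j}$ over $j\in V_0$ or $j\in V_2$ are all within $O(\sqrt{\log n/n})$ of the corresponding averages over $[K]$. We fix a table and labels with all these properties.

### B.2 Screening

For $i\in V_1$ with label $a$, the variable $(p|V_0|)^{-1/2}\sum_{j\in V_0}X_{ij}$ has variance $1+o(1)$. By (1), its mean is $x_a\theta+o(1)$. The Berry–Esseen error is $O(D^{-1/2})$, so uniformly in $a$,
$$\mathbb P(i\in F)=\ell^{-(1+c)(2-x_a)^2+o(1)} .$$
These events are independent over $i$.

Let $N_a$ be the number of nodes of $F$ with label $a$. Call $a$ *light* if $x_a\le\delta$. By Chernoff's bound and Lemma 4, there is $\beta=\ell^{-4-4c+o(1)}$ such that w.h.p.
$$\max_aN_a\le\frac nK\ell^{-1-c+o(1)},\quad \min_{a\in H}N_a\ge\frac nK\ell^{-1-c-o(1)},\quad \max_{a\text{ light}}N_a\le\frac{\beta n}K, \tag{2}$$
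and $n\ell^{-O(1)}\le|F|\le\beta n$. We condition on such an $F$.

### B.3 The spectral step

Write $\mathsf X=X_{F,V_2}=S+E$, where $S=pZMZ_2^\top$ and $Z,Z_2$ are the membership matrices of $F,V_2$. The entries of $E$ are independent and centered. Put $D'=pn'$ and $s_b=Z_2Me_b$.

**Lemma 5.** *W.h.p., all but $o(|H|)$ labels $a\in H$ satisfy*
$$\|P(s_a-s_b)\|\ge\sqrt n\,\ell^{-2}\qquad\text{for all }b\ne a. \tag{3}$$

*Proof.* **Control of the signal.** The matrix $\Xi=MZ_2^\top Z_2M/n'$ has bounded norm, and the entries of $\Xi-\sigma^2I$ are $O(\sqrt{\log n/K})$. Separating the light labels from the at most $k$ others gives
$$\|Z(\Xi-\sigma^2I)e_b\|^2\lesssim\frac{\beta n}K+\frac{k\log n}K\max_aN_a\lesssim\frac{\beta n}K .$$
Since $Ss_b=D'Z\Xi e_b$, we obtain
$$\|Ss_b-D'\sigma^2Ze_b\|\lesssim D\sqrt{\beta n/K}. \tag{4}$$

**Control of the singular values.** The row variance sums of $E$ are $D'(1+O(K^{-1/3}))$, and the column sums are $O(D\beta)$. Fact 4 with $q=\lceil\sqrt K\rceil$ and Markov's inequality give $\|E\|\le\sqrt{D'}+C\sqrt{D\beta}$ w.h.p.

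The light rows of $S$ form a matrix of squared norm at most $Cp^2(\beta n/K)\|M\|^2(n/K)\lesssim D\beta$. The other rows have rank at most $k$. Therefore the $(k+1)$-th singular value of $\mathsf X$ satisfies
$$\sigma_{k+1}(\mathsf X)^2\le D'+CD\sqrt\beta . \tag{5}$$
The same computation with all rows gives $\|S\|^2\lesssim D$, so $\|\mathsf X\|\lesssim\sqrt D$.

**Approximate singular vectors.** For $a\in H$, let $u_a=Ze_a/\sqrt{N_a}$ and
$$\lambda_a=pD'\sigma^2N_a=D\ell^{-2-c+o(1)} .$$
We bound the terms of $(\mathsf X\mathsf X^\top-D'-\lambda_a)u_a$. Since $S^\top u_a=p\sqrt{N_a}\,s_a$, (2) and (4) give $\|(SS^\top-\lambda_a)u_a\|\le\lambda_a/\ell$. By Bernstein's inequality, the diagonal entries of $EE^\top$ are $D'(1+O(K^{-1/3}))$ w.h.p. If $W$ is the off-diagonal part of $EE^\top$, independence gives
$$\mathbb E\|Wu_a\|^2\lesssim|F|np^2,\quad \mathbb E\|SE^\top u_a\|^2\lesssim p\cdot p^2|F|n,\quad \mathbb E\|ES^\top u_a\|^2\lesssim p|F|\,\|S\|^2 .$$
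All three bounds are $O(D^2\beta)$, and $D\sqrt\beta=\lambda_a\ell^{-c+o(1)}$. By Markov's inequality, w.h.p. all but $o(|H|)$ labels $a\in H$ satisfy
$$\|(\mathsf X\mathsf X^\top-D'-\lambda_a)u_a\|\le\lambda_a\ell^{-c/2+o(1)} .$$
Let $P_{\rm left}$ project onto the top $k$ left singular vectors, so that $P_{\rm left}\mathsf X=\mathsf XP$. By (5), the other eigenvalues of $\mathsf X\mathsf X^\top$ are at distance at least $\lambda_a/2$ from $D'+\lambda_a$. Hence, for these labels,
$$\|(I-P_{\rm left})u_a\|\le\ell^{-c/3}. \tag{6}$$

**Separation.** The coordinates of $Es_b$ are independent with mean square $O(D)$. Each is $O(\sqrt{D\log n})$ with probability $1-n^{-5}$. Hoeffding's inequality for their truncated squares gives $\|Es_b\|^2\lesssim\beta nD$ for all $b$, w.h.p. With (2) and (4), this yields
$$\|\mathsf Xs_b-D'\sigma^2Ze_b\|\lesssim\sqrt{\beta nD}=o(D\sqrt{N_a})\qquad(a\in H).$$
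Let $a$ satisfy (6) and let $b\ne a$. Since $N_b\le N_a\ell^{o(1)}$,
$$\|\mathsf X\|\,\|P(s_a-s_b)\|\ge\langle P_{\rm left}u_a,\mathsf X(s_a-s_b)\rangle=(1+o(1))D'\sigma^2\sqrt{N_a}.$$
Thus $\|P(s_a-s_b)\|\gtrsim\sqrt{DN_a}=\sqrt n\,\ell^{-1-c/2+o(1)}$, which implies (3). ∎

### B.4 Seeds and comparison

Since $\operatorname{tr}P=k$, we have $|V_2\setminus J|\le2nK^{-\delta^2/4}$. Given $P$, the mean of $f_i$ is therefore within $C\sqrt nK^{-\delta^2/8}$ of $Ps_{z_i}$. The edges between $V_2$ and $V_3$ are independent of $P$. By Fact 1, w.h.p. every $f_i$ differs from its mean by at most
$$C\sqrt{k\log n/p}+Cp^{-1}\sqrt{K/n}\,\log n=o(\sqrt nK^{-\delta^2/8}).$$
Hence $\|f_i-Ps_{z_i}\|\le\sqrt nK^{-\delta^2/9}$ for all $i\in V_3$.

Each component in Step 3 is thus a union of communities of $V_3$. Each label satisfying (3) forms a component on its own. The size test keeps exactly the components with a single label.

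By Bernstein's inequality, the sum in Step 3 for the community with label $a$ is
$$(x_a+o(\delta))\,p|T|n'\sigma\sqrt{2\ell/K},$$
simultaneously for all $a$. The set $\widehat H$ of kept labels therefore contains all but $o(|H|)$ elements of $H$, and $|\widehat H|\le K^{3\delta}$.

The edges between $V_0$ and $V_3$ have not yet been used. Given the seeds, the statistic of Step 4 is a sum of $|\widehat H|$ independent terms, with total mean
$$\big(p\lfloor n'/(3K)\rfloor\big)^2\sum_{a\in\widehat H}(M_{az_i}-M_{az_{i'}})^2 .$$
This mean is zero if $z_i=z_{i'}$. Otherwise it is $\gtrsim\gamma^2K^{1.9\delta}$, by Lemma 4.

Each inner sum involves $O(\gamma)$ edges on average, so it is at most $\log n$ in absolute value with probability $1-n^{-\omega(1)}$. Truncation and Hoeffding's inequality bound the deviation of the statistic by $K^{1.5\delta}\log^3n$, for all pairs w.h.p. Every comparison in each of the three runs is therefore correct. ∎

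## C Proof of Lemmas 1 and 2

### C.1 Proof of Lemma 1

We construct a random variable $U$, depending on labels and data, such that $\mathbb EUf=\mathbb E\chi f$ for all $f$ of degree at most $L$. By Cauchy–Schwarz, it then suffices to bound $\mathbb EU^2$.

**Reduction to a formal identity.** For a pair $e=ij$, write $w_e=w_{z_iz_j}$. For a function $u(y)$, set
$$\Delta_eu=A_e\frac{u(G_e)}{w_e(G_e)}-(1-A_e)\frac{p\int u\,d\nu}{1-p\int w_e\,d\nu}.$$
Given $z$, this variable is centered, and $\mathbb E[\Delta_eu\cdot A_e\phi(G_e)\mid z]=p\int u\phi\,d\nu$ for bounded $\phi$. By Cauchy–Schwarz and $p\to0$,
$$\mathbb E[(\Delta_eu)^2\mid z]\le\frac p{1-p\int w_e\,d\nu}\int\frac{u^2}{w_e}d\nu\le\kappa p\int\frac{u^2}{w_e}d\nu .$$
For a set $\beta$ of pairs, let $\Delta_\beta=\bigotimes_{e\in\beta}\Delta_e$. We take $U=\sum_\beta\Delta_\beta u_\beta$, with coefficients $u_\beta(z,(y_e)_{e\in\beta})$. The summands are orthogonal given $z$, so
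$$\mathbb EU^2\le\sum_\beta(\kappa p)^{|\beta|}\,\mathbb E_z\int\frac{u_\beta^2}{\prod_{e\in\beta}w_e(y_e)}\,d\nu^{\otimes\beta}. \tag{7}$$

Introduce commuting formal variables $t_e$ with $t_e^2=0$, and let $W(z)=\prod_e(1+t_ew_e(y_e))$. It suffices that, for all $y$,
$$\mathbb E_z\Big[W(z)\sum_\beta u_\beta t^\beta\Big]=\mathbb E_z[W(z)\chi]\quad\text{up to terms of degree above }L. \tag{8}$$
Indeed, let $|\alpha|\le L$ and let $\phi$ be bounded. Integrating the coefficient of $t^\alpha$ in (8) against $p^{|\alpha|}\phi(y_\alpha)$ gives $\mathbb EUf=\mathbb E\chi f$ for $f=\phi(G_\alpha)\prod_{e\in\alpha}A_e$. These functions span a dense subspace of the estimators of degree at most $L$.

**Construction.** We maintain a sum of *terms* $u\,t^\beta$. Each term has a set $B$ of processed nodes and a disjoint set $S$ of active nodes. Its coefficient depends on the labels only through $z_{B\cup S}$. Its edges are of two kinds:

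- *tree edges*, which form a forest on $B\cup S$ with roots 1 and 2, in which every parent is processed;
- *collision edges*, each tagged with one of its endpoints.

For a non-root node $v$ with parent $v'$, put $w_v=w_{z_{v'}z_v}(y_{v'v})$ and $s_v=s(y_{v'v})$. For a root, put $w_v=1$ and $s_v=|\mathcal G|/K$. Define
$$\omega_v=\frac{w_v\mathbf 1\{z_v\in\mathcal G\}}{\mathbb E_{z_v}[w_v\mathbf 1\{z_v\in\mathcal G\}]},\qquad\text{so that}\qquad \mathbb E_{z_v}\omega_v=1,\quad \mathbb E_{z_v}\frac{\omega_v^2}{w_v}\le\frac1{s_v}. \tag{9}$$

Start from the single term $\chi$, with $B=\emptyset$ and $S=\{1,2\}$. In a term with $S\neq\emptyset$, let $v$ be the smallest active node. Replace $u$ by
$$\omega_v\,\mathbb E_b\Big[u(z^{v\to b})\prod_{j\ne v}\Big(1+t_{vj}\big(g_{bz_j}-g_{z_vz_j}\big)(y_{vj})\Big)\Big], \tag{10}$$
where $b$ is uniform on $[K]$ and $z^{v\to b}$ has $z_v$ replaced by $b$. Because $t_e^2=0$, the product equals $W(z^{v\to b})/W(z)$. Since $\mathbb E_{z_v}\omega_v=1$, the replacement preserves (8).

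Expand the product into new terms, in which $v$ is processed. An edge $vj$ with $j\notin B\cup S$ becomes a tree edge, and $j$ becomes active. An edge with $j\in B\cup S$ becomes a collision edge tagged $v$. Discard terms with a repeated edge or with more than $L$ edges.

A term has at most $L+2$ nodes, so the process ends with no active nodes. Let $u_\beta$ be the sum of the final coefficients with edge set $\beta$. Then (8) holds.

**The energy of a term.** Let $\mathcal T$ and $\mathcal C$ be the tree and collision edges of a term, and let $C_\kappa=2\kappa^2/(\kappa-1)$. Its energy is
$$\kappa^{2|S|}(\kappa^2p)^{|\mathcal T|}(C_\kappa p)^{|\mathcal C|}\int\mathbb E_{z_B}\bigg[\frac{\|u\|_{R^{\otimes S}}^2}{\prod_{v\in B}w_v\prod_{v\in S}s_v}\bigg]\prod_{e\in\mathcal C}\Lambda(y_e)\,d\nu^{\otimes\beta}.$$
Here the norm is the tensor power of $\|\cdot\|_R$, applied to $u$ as a function of $z_S$.

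A final term is determined by its edges together with their kinds and tags, since these allow the construction to be replayed. Give weight $1/\kappa$ to a tree edge and $(1-1/\kappa)/2$ to a tagged collision edge. The products of these weights, over final terms with a given edge set, sum to at most 1. Weighted Cauchy–Schwarz, (7) and $1/w_e\le\Lambda$ show that $\mathbb EU^2$ is at most the total energy of the final terms.

**The total energy does not increase.** Consider one application of (10). Fix $z_B$, the old variables $y_e$, and $z_v=r\in\mathcal G$. Fix also the set $I$ of new collision partners and their variables $y_{vj}$. Put
$$u_I(b)=u(z^{v\to b})\prod_{j\in I}(g_{bz_j}-g_{rz_j})(y_{vj}).$$

Each new child brings the weight $\kappa^4p/s(y)$ and the tensor factor $g_{b:}(y)-g_{r:}(y)$. There are at most $n^m/m!$ sets of $m$ children. Summing over them and integrating their variables gives at most
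$$\sum_{m\ge0}\frac1{m!}\,\mathbb E_{b,b'}\Big[\langle u_I(b),u_I(b')\rangle_{R^{\otimes(S\setminus v)}}\,(\kappa^4\Gamma^r_{bb'})^m\Big]\le\kappa\,\|u_I\|_{R^{\otimes S}}^2 .$$
Every summand is nonnegative by the Schur product theorem, and the inequality is Condition 1.

Each collision factor is bounded by $\Lambda(y_{vj})$ and involves at most two active coordinates. Since $\gamma I\preceq R\preceq2KI$, it multiplies the squared norm by at most $(2K/\gamma)^2\Lambda(y_{vj})^2$. Summing over the collision partners therefore costs a factor at most
$$\Big(1+C_\kappa p\,(2K/\gamma)^2\int\Lambda^3d\nu\Big)^{L+1}\le\exp\Big(\frac{CLK^3}{\gamma n}\Big)\le e^{C/\log\ell}\le\kappa .$$

The resulting bound $\kappa^2\|u\|^2_{R^{\otimes S}}$ does not depend on $r$. By (9), averaging over $z_v$ contributes at most $1/s_v$. The factor $\kappa^2/s_v$ is exactly the weight that $v$ carried while active. So the total energy does not increase.

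Thus $\mathbb EU^2$ is at most the initial energy, which is
$$\kappa^4(K/|\mathcal G|)^2K^{-4}\sum_{a,b}R_{ab}^2\le\kappa^4(K/|\mathcal G|)^2K^{-4}(\operatorname{tr}R)^2 .\qquad∎$$

### C.2 Proof of Lemma 2

We obtain $R$ as the Gram matrix of a solution of a fixed-point equation. Take $\kappa>1$ with $2\kappa^8(1-\varepsilon)<2-\varepsilon$.

**The equation.** For a large constant $\Lambda_0$, let $\lambda(y)=\kappa$ if $\Lambda(y)\le\Lambda_0$, and $\lambda(y)=2\Lambda(y)$ otherwise. The $g_{ab}$ are uniformly bounded in $\mathcal H=L^2(\lambda\,d\nu)$. For $a\ne b$, their covariance operator has norm
$$\sup_{\mathbb E\xi^2=1}\|\mathbb E[\xi g_{ab}]\|_{\mathcal H}^2\le\kappa\rho^2+2\int_{\Lambda>\Lambda_0}\Lambda^3d\nu\le\kappa^2\rho^2 .$$

Let $\mathcal F$ be a separable infinite-dimensional Hilbert space. For $\psi\in\mathcal H\otimes\mathcal F$, the vector $\bigoplus_{m\ge0}\psi^{\otimes m}/\sqrt{m!}$ lies in another separable Hilbert space. Embed that space isometrically in $\mathcal F$, orthogonally to $K$ orthonormal vectors $e_1,\dots,e_K$. This gives a map $\operatorname{Exp}:\mathcal H\otimes\mathcal F\to\mathcal F$ with
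$$\langle\operatorname{Exp}\psi,\operatorname{Exp}\psi'\rangle=e^{\langle\psi,\psi'\rangle}.$$
Differentiating this identity shows that $\operatorname{Exp}$ is $e^{t^2/2}\sqrt{1+t^2}$-Lipschitz on the ball of radius $t$. Put $\Omega=\operatorname{Exp}0$.

Let $D_1=\kappa^5(1-\varepsilon)D^*$, and define $\mathbf M:\mathcal F^K\to(\mathcal H\otimes\mathcal F)^K$ by
$$(\mathbf M\Phi)_a=\frac{\sqrt{D_1}}K\sum_bg_{ab}\otimes\Phi_b .$$
Each entry of $\mathbf M$ has norm $O(\sqrt{\gamma/K})$. We will solve
$$\psi=\mathbf M\Phi,\qquad \Phi_b=\operatorname{Exp}\psi_b+\sqrt\gamma\,e_b. \tag{11}$$

**Typical tables.** Let $\psi^0=\mathbf M(\Omega,\dots,\Omega)$ and $S=\{a:\|\psi_a^0\|>1\}$. By Fact 2, for $1\ll x\lesssim\ell$, with probability at least $1-e^{-x}$,
$$\|\psi^0_a\|^2\le(2+o(1))\kappa^7(1-\varepsilon)\gamma x .$$
Use $x=\kappa\ell$ with a union bound. Then use $x$ equal to a small multiple of $1/\gamma$ with Markov's inequality. Lemma 3 applies to $\mathbf M$, since tensoring with the identity preserves operator norms. Altogether, w.h.p.,
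$$\max_a\|\psi_a^0\|^2\le(2-\varepsilon)\log\ell,\quad |S|\le K\ell^{-30},\quad \|\mathbf M\|\lesssim\sqrt\gamma,\quad \|\mathbf M_{SS}\|\le\ell^{-10}. \tag{12}$$

Set $h=\ell^{1-\varepsilon/4}$. On the ball of radius $\sqrt{(2-\varepsilon)\log\ell}+2$, both the norm and the Lipschitz constant of $\operatorname{Exp}$ are at most $h$. The sharp constant in $D^*$ enters through the relation $\gamma h\to0$.

**A contraction.** Let $[\cdot]$ denote projection onto the unit ball, and define
$$\Psi_b(\xi)=\operatorname{Exp}(\psi_b^0+[\xi_b])-\Omega+\sqrt\gamma\,e_b .$$
This is $C$-Lipschitz in $\xi_b$ for $b\notin S$, and $h$-Lipschitz for $b\in S$. Use the norm $\|\xi\|_*=\|\xi_{S^c}\|+\sqrt h\,\|\xi_S\|$. Bounding the four blocks of $\mathbf M$ by (12) gives
$$\|\mathbf M\Psi(\xi)-\mathbf M\Psi(\xi')\|_*\le\big(C\sqrt{\gamma h}+h\ell^{-10}\big)\|\xi-\xi'\|_*\le\tfrac12\|\xi-\xi'\|_* .$$
Hence there is a fixed point $\xi=\mathbf M\Psi(\xi)$. It satisfies
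$$\|\Psi(\xi)\|\lesssim\|\psi^0\|+\|\xi\|+h\sqrt{|S|}+\sqrt{\gamma K}.$$
Since $\|\psi^0\|\lesssim\sqrt{\gamma K}$ and $\|\xi\|\lesssim\sqrt\gamma\,\|\Psi(\xi)\|$, we get
$$\|\Psi(\xi)\|\lesssim\sqrt{\gamma K}. \tag{13}$$

**The projection is inactive.** Fix $a$. Let a superscript $(a)$ denote the same objects after setting row and column $a$ of $(g_{bb'})$ to zero. Define $\xi^{(a)}$ as the limit of the iteration started at zero if it converges, and as zero otherwise. Then $\xi^{(a)}$ and $\Psi^{(a)}$ are independent of row $a$.

For $b\ne a$, the vector $\psi_b^0$ changes by $O(\sqrt{\gamma/K})$. So on the event (12), the new map is also a $\frac12$-contraction for $\|\cdot\|_*$, and (13) holds for it. Moreover,
$$\sum_{b\ne a}\|\Psi_b(\xi)-\Psi_b^{(a)}(\xi)\|^2\lesssim\frac\gamma K(K+h^2|S|)\lesssim\gamma. \tag{14}$$

Let $\xi'$ be $\xi$ with coordinate $a$ set to zero. The vector $\xi'-\mathbf M^{(a)}\Psi^{(a)}(\xi')$ vanishes at $a$. At $b\neq a$ it equals
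$$\mathbf M_{ba}\Psi_a(\xi)+\big(\mathbf M^{(a)}(\Psi(\xi)-\Psi^{(a)}(\xi))\big)_b .$$
The first term is $O(h\sqrt{\gamma/K})$. By (12) and (14), the whole vector has $\|\cdot\|_*$-norm $O(h\sqrt\gamma)$. The contraction property gives $\|\xi'-\xi^{(a)}\|_*\lesssim h\sqrt\gamma$. Using (14), and Cauchy–Schwarz separately on $S$ and $S^c$, we obtain
$$\sum_{b\ne a}\|\Psi_b(\xi)-\Psi_b^{(a)}(\xi^{(a)})\|\lesssim\sqrt{\gamma K}+\big(\sqrt K+\sqrt{h|S|}\big)h\sqrt\gamma\lesssim h\sqrt{\gamma K}.$$
Therefore
$$\|\xi_a\|\le\Big\|\sum_{b\ne a}\mathbf M_{ab}\Psi_b^{(a)}(\xi^{(a)})\Big\|+C\gamma h .$$

Conditionally on the table outside row and column $a$, the summands are independent and centered. By Fact 1, with probability at least $1-2K^{-2}$, the sum has norm at most $C\sqrt{\gamma\ell/K}\,\|\Psi^{(a)}(\xi^{(a)})\|$. Take a union bound over $a$ and intersect with (12). By (13), w.h.p.
$$\max_a\|\xi_a\|\lesssim\gamma\sqrt\ell+\gamma h=o(1).$$
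So $\psi=\psi^0+\xi$ and $\Phi_b=\Omega+\Psi_b(\xi)$ solve (11).

**Verification of Condition 1.** Let $Q$ and $R$ be the Gram matrices of $(\psi_a)$ and $(\Phi_a)$. By (11),
$$R=\exp_\circ Q+\gamma I,\qquad Q_{ab}=D_1\int\langle g_{a:}(y),g_{b:}(y)\rangle_R\,\lambda(y)\,\nu(dy).$$
Since $\Psi_b\perp\Omega$, (13) gives $\operatorname{tr}R=(1+O(\gamma))K$. Also $\operatorname{tr}Q=\|\mathbf M\Phi\|^2\lesssim\gamma K$. Thus $\mathcal G=\{a:Q_{aa}\le\sqrt\gamma\}$ has size $(1-o(1))K$.

Let $\mathcal Y$ be the set of $y$ with $\Lambda(y)\le\Lambda_0$ and $\min_aK^{-1}\sum_bw_{ab}(y)<\kappa^{-1/2}$. By Hoeffding's inequality, $\mathbb E\nu(\mathcal Y)$ is exponentially small in $K$. So $\nu(\mathcal Y)\le K^{-10}$ w.h.p.

We always have $s\ge1/(2\Lambda)$. If $\Lambda(y)\le\Lambda_0$ and $y\notin\mathcal Y$, then $s(y)\ge\kappa^{-1/2}-o(1)\ge1/\kappa$. Hence $1/s\le\lambda+2\Lambda_0\mathbf 1_{\mathcal Y}$. The last term contributes a PSD matrix of trace $O(DK^{-9})$ to the resulting bound on $\Gamma$. Since $\kappa^5D\le D_1$,
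$$\kappa^5\Gamma\preceq Q+K^{-6}I .$$

For $r\in\mathcal G$, the inequality $\|u-u'\|^2\le\kappa\|u\|^2+\frac\kappa{\kappa-1}\|u'\|^2$ now gives
$$\kappa^4\Gamma^r\preceq\kappa^5\Gamma+C\,\Gamma_{rr}\mathbf 1\mathbf 1^\top\preceq Q+K^{-6}I+C\sqrt\gamma\,\mathbf 1\mathbf 1^\top .$$
Finally, since $e^{Q_{aa}}\le\operatorname{tr}R\le2K$,
$$\exp_\circ(\kappa^4\Gamma^r)\preceq e^{C\sqrt\gamma}\big(\exp_\circ Q+4K^{-5}I\big)\preceq\kappa R .\qquad∎$$

## D Proof of Proposition 1

Take a bounded $\varphi$ for which $M_{ab}=\int\varphi g_{ab}\,d\nu$ is non-constant. Call two blocks *far* if their entries of $M$ differ by at least a small constant $c_0$. The observation laws of far blocks have Hellinger affinity at most $e^{-\Omega(p)}$.

Let $\pi:[K]\to[K]$ move $j\ge1$ labels. At least $j(K-2)/2$ pairs $\{a,b\}$ with $a\ne b$ differ from their image $\{\pi a,\pi b\}$. A loopless directed graph with out-degrees at most one is 3-colorable. So a third of these pairs form a set that contains none of its own images.

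Condition on all other entries of $M$. By Chernoff's bound, $\Omega(jK)$ pairs are far from their images with probability $1-e^{-\Omega(jK)}$. There are at most $K^{2j}$ such maps, so w.h.p. this holds for every $\pi$.

W.h.p. all communities have size $(1+o(1))n/K$. Let $z'$ differ from $z$ at $m$ nodes. Pick a uniform node $i_a$ in each community and put $\pi(a)=z'_{i_a}$. On average, $\pi$ moves $\Omega(mK/n)$ labels. Averaging the previous bound shows that $\Omega(mn)$ pairs of nodes have far blocks under $z$ and $z'$.

The probability that $z'$ is at least as likely as $z$ is therefore at most $e^{-\Omega(mD)}$. There are at most $(nK)^m$ such labelings, and a union bound over $m\ge1$ concludes the proof. ∎
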